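# COUNTING PRODUCTS OF DECAYS: ISOLATING A LAG WITH ONE SSD LAYER AND A POLYNOMIAL READOUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Mamba-2 (SSD) layer whose heads are mixed linearly needs $W$ heads to isolate the token $W$ steps back. That count ignores the nonlinear map that follows the heads. We extend it to polynomial readouts of degree $d$, for one layer that reads i.i.d. tokens without convolution or positional embedding, under squared error. With $n$ heads, input-dependent or not, the layer recovers at most a fraction $m/W$ of the variance of a bounded feature of the lagged token, where $m=\binom{n+d}{d}-1$. This holds at every state size and head dimension. For atomless token distributions the threshold is exact: the error can be made arbitrarily small if and only if $m\ge W$. If the decays are constant, the fraction is also $O(d^2(n+\log(2CW))/W)$ for a fixed feature, where $C$ is the head dimension, whatever the weights or the precision. For constant decays, atomless distributions and fixed $d$, we construct layers that match the smaller bound up to constants, provided $n\ge\log W$ or $C$ exceeds a fixed power of $W$. In that setting a readout of degree $d\ge2$ lowers the number of heads from $W$ to order $W^{1/d}$, but any saving beyond a sufficiently large constant factor requires head dimension $e^{\Omega(W)}$, and $e^{O(W)}$ suffices.

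## 1 INTRODUCTION

Mamba-2 (Dao & Gu, 2024) gives each head a matrix state and one scalar decay. This structure, known as structured state space duality (SSD), makes the scan fast and limits how precisely a head can address the past by position. The Delay-SSD paper (Anonymous, 2026) turns the limit into a head count. By its Theorem 1, an input-independent layer with a skip connection needs $W$ heads to isolate distance $W$, at any state size, while one head with a lagged write suffices. Its Corollary 1 extends the count to the conditional mean of input-dependent heads.

Both statements concern linear mixtures of heads, and that paper notes that higher moments, which involve products of decays, lie outside its argument. The gap matters because an SSD mixer is usually followed by a nonlinear network. The error bound of François et al. (2025) for delays also assumes a linear readout. Capacity bounds (Dambre et al., 2012) apply to nonlinear features, but they grow with the dimension of the state.

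Some restriction on the readout is unavoidable. For tokens $x_t=\pm1$, the single number $\sum_{\tau\ge0}4^{-\tau}x_{t-\tau}$ determines the whole past. We restrict the degree of the readout and leave the size of its weights free. All results concern one layer, i.i.d. tokens and the squared error on a bounded feature of the lagged token. Our contributions are as follows.

- **The exact head count** (§3.1). With a readout of degree $d$, the quantity that must reach $W$ is the number of products of one to $d$ decays (Theorem 1). The lower bound covers input-dependent heads and is attained for atomless token distributions. At $d=1$ it gives the count of Anonymous (2026).
- **A bound that is linear in the heads** (§3.2). With constant decays, accurate recall requires $d^2(n+\log(2CW))=\Omega(W)$ at every state size (Theorem 2). Keys, queries and values may depend on the token arbitrarily.
- **The trade-off between heads and width** (§3.3). For constant decays, fixed $d$ and atomless distributions, we determine the optimal recall up to constants when $n\ge\log W$ or $C\ge(16W)^{4d}$. We also show that accurate recall with few heads takes head dimension $e^{\Theta(W)}$ (Corollary 1).

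## 2 SETTING

This section defines the layer (§2.1) and the measure of isolation (§2.2).

### 2.1 Background: the SSD head

Let $(x_t)_{t\in\mathbb Z}$ be i.i.d. tokens. Indexing by $\mathbb Z$ places us far from the start of the sequence. A head has a state $\mathbf S_t\in\mathbb R^{N\times C}$ and an output $\mathbf o_t\in\mathbb R^C$, given by

$$\mathbf S_t=\alpha_t\mathbf S_{t-1}+\Delta_t\mathbf k_t\mathbf v_t^\top,\qquad \mathbf o_t=\mathbf q_t^\top\mathbf S_t+D\mathbf v_t. \tag{1}$$

We call $N$ the state size and $C$ the head dimension. The decay $\alpha_t\in(0,1)$, step size $\Delta_t$, key $\mathbf k_t$, query $\mathbf q_t$ and value $\mathbf v_t$ are arbitrary bounded measurable functions of $x_t$. The state is the series obtained by unrolling (1). It has all moments, because $\mathbb E\alpha_t^p<1$ for every $p\ge1$.

A layer has $n$ heads, each with its own parameters. It has *constant decays* if no head's decay depends on the token.

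### 2.2 Readouts and recall

A *readout of degree $d\ge1$* is a scalar

$$y_t=F\big(x_t;\mathbf o_t^{(1)},\dots,\mathbf o_t^{(n)}\big),$$

where $F$ is a polynomial of total degree at most $d$ in the $nC$ head outputs. Its coefficients are bounded measurable functions of $x_t$. Residual connections and gates computed from $x_t$ therefore add no degree, and $\ell$ token-wise layers with quadratic activations have degree at most $2^\ell$. Boundedness of the parameters serves only to make expectations finite, and their sizes enter no estimate.

The target is $f(x_{t-W})$ for an integer $W\ge1$, where $\mathbb Ef=0$, $\mathbb Ef^2=1$ and $B=\sup|f|<\infty$. The *recall* is

$$\rho=\frac{\mathbb E[y_tf(x_{t-W})]^2}{\mathbb Ey_t^2},$$

with $\rho=0$ if $y_t=0$. The mean squared error of the best multiple of $y_t$ is $1-\rho$. Logarithms are natural.

## 3 WHAT A NONLINEAR READOUT BUYS, AND WHAT IT COSTS

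We first count the heads needed when the head dimension is free (§3.1). We then limit the head dimension (§3.2) and combine the two bounds (§3.3). Proofs are in Appendix A.

### 3.1 Heads

Multiplying two head outputs multiplies their decays. The number of products of one to $d$ decays, with repetition, is

$$m=\binom{n+d}{d}-1 .$$

**Theorem 1 (Isolating a lag with a polynomial readout).** *Consider layers of $n$ heads with a readout of degree $d$, reading i.i.d. tokens.*

*(a) For all $N$ and $C$, and with input-dependent decays allowed, $\rho\le m/W$. Moreover, if $m<W$ and $\mathbb E[y_t\mid x_{t-\tau}]$ is almost surely constant for $\tau=1,\dots,W-1$, then it is almost surely constant for $\tau=W$.*

*(b) If $m\ge W$ and the token distribution is atomless, then for every $\varepsilon>0$ some layer with constant decays, $N=1$ and finite $C$ has $\rho\ge1-\varepsilon$. For $d=1$ this holds with $C=1$ and any token distribution.*

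At $d=1$ we have $m=n$, and the second sentence of (a) is Corollary 1 of Anonymous (2026). At $d\ge2$ the linear count is no longer necessary. For a row stride of $W=56$, arbitrarily small error takes 56 heads at degree one, 10 at degree two and 6 at degree three.

The construction in (b) sends each token to one of many buckets along the head dimension. A bucket that holds one token, at distance $\tau$, has the value $\alpha_j^\tau$ in head $j$. A product of heads taken bucket by bucket then acts as a new head. Errors arise only when two tokens share a bucket.

### 3.2 Head dimension

The readout amplifies those collisions, so the construction needs many buckets. With constant decays, no other construction avoids a large head dimension.

**Theorem 2 (Few heads need wide heads).** *There are absolute constants $c_1,c_2>0$ such that the following holds for layers of $n$ heads with constant decays and a readout of degree $d$, reading i.i.d. tokens.*

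*(a) For every token distribution and every state size $N$,*

$$\rho\le c_1\,\frac{d^2\big(n+\log(2BCW)\big)}{W}.$$

*(b) Some layer with $N=C=1$ has $\rho\ge c_2\min\{1,n/W\}$. If the token distribution is atomless and $C\ge(16W)^{4d}$, some layer with $N=1$ has*

$$\rho\ge c_2\min\Big\{1,\ \frac{n+\min\{(n/d)^d,\log C\}}{W}\Big\}.$$

The proof of (a) studies the correlation between the output and the token at distance $\tau$, as a function of $\tau$. After discarding rare tokens, we extend this function to a complex disc of radius $W/2$ around $W$ and bound it there by $e^{O(K)}$, where $K=d^2(n+\log(2BCW))$. Near $W$ it is then close to a polynomial of degree $O(K)$. Such a polynomial can put only a fraction $O(K/W)$ of its energy on one distance.

### 3.3 The trade-off

**Corollary 1 (Heads against width).** *Fix $d$, an atomless token distribution and $f$, and consider layers with constant decays and any state size.*

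*(a) If $n\ge\log W$ or $C\ge(16W)^{4d}$, the supremum of the recall is*

$$\Theta\Big(\min\Big\{1,\ \frac{n^d}{W},\ \frac{n+\log C}{W}\Big\}\Big),$$

*with constants that depend only on $d$ and $B$.*

*(b) Let $d\ge2$ and $\varepsilon\in(0,1)$. There are $a_1,a_2,a_3>0$, depending only on $d$ and $\varepsilon$, such that for large $W$ the least head dimension giving $\rho\ge1-\varepsilon$ is as follows.*

| Number of heads | Least head dimension |
|---|---|
| $n\le a_1W^{1/d}$ | none suffices |
| $a_2W^{1/d}\le n\le a_3W$ | $e^{\Theta(W)}$ |
| $n\ge W$ | $1$ |

Thus, for constant decays and fixed degree, $\Omega(W)$ heads remain necessary at every subexponential head dimension. The separation from one head with a lagged write survives the nonlinear readout.

## 4 RELATED WORK

**Delays in linear recurrences.** The closest results are Theorems 1 and 2 and Corollary 1 of Anonymous (2026), and the bound of François et al. (2025). The latter shows that a linear filter of order $S$ has white-noise error at least $1-S/(W+1)$ on a delay of $W$. With constant decays and $d=1$, our bound $m/W$ is a form of theirs with a free term at distance zero. Ran-Milo et al. (2024) show that real diagonal linear SSMs need exponentially large dimension or parameter values for certain tasks, including copying. Our bounds allow parameters of any size.

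**Nonlinear readouts.** Linear recurrences with polynomial or neural readouts are universal approximators under suitable regularity assumptions (Boyd & Chua, 1985; Grigoryeva & Ortega, 2018; Orvieto et al., 2024). Capacity bounds (Jaeger, 2001; Dambre et al., 2012) limit total recall by the number of readout features. Here that number grows polynomially in $C$. Theorem 1 removes this dependence, and Theorem 2 involves only $\log C$.

**Copying and retrieval.** Jelassi et al. (2024) bound copying by the number of bits in the state. Arda et al. (2026) prove width lower bounds without a precision restriction, for addressing by content. Coding position by magnitude along a token's direction appears in Frady et al. (2018) and Csordás et al. (2024), and Koren et al. (2026) analyze recall in Mamba through hashing. Our bucket construction builds on these two ideas.

**Tools.** The triangular action of a random affine map on polynomials is classical (Barnsley & Demko, 1985). Lemma 1 is the trace argument behind memory capacity and leverage bounds for exponential sums (Jaeger, 2001; Erdélyi et al., 2020). Step 1 in the proof of Theorem 2(a) combines the expansion of Hoeffding (1948) with a Christoffel function.

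## 5 CONCLUSION

On i.i.d. tokens from an atomless distribution, one SSD layer with a readout of degree $d$ can isolate a lag $W$ to arbitrary accuracy exactly when $\binom{n+d}{d}>W$. With constant decays and fixed degree, doing so with $o(W)$ heads takes exponentially wide heads.

**Limitations.** Theorem 2(a) is proved only for constant decays. With input-dependent decays we prove the exact head count but no bound on the width. We do not treat stacked layers, non-polynomial activations or normalization after the heads, or classification accuracy. The constants and the dependence on $d$ in Theorem 2 are not optimized. The constructions need a large vocabulary and are statements about expressivity, not training.

## A PROOFS

For $\beta\in\mathbb Z_{\ge0}^n$ write $|\beta|=\sum_j\beta_j$ and $\alpha^\beta=\prod_j\alpha_j^{\beta_j}$, where $\alpha_j$ is the decay of head $j$. There are $m$ indices with $1\le|\beta|\le d$.

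### A.1 The head count

**Lemma 1 (Trace bound).** *Let $\mathcal E\subset\ell^2(I)$ be a real subspace of dimension at most $r$, and let $J\subset I$ be finite and nonempty. There is an $i\in J$ such that $\phi(i)^2\le(r/|J|)\|\phi\|^2$ for all $\phi\in\mathcal E$.*

*Proof.* Take an orthonormal basis $(e_l)$ of $\mathcal E$. Since $\sum_{i\in J}\sum_le_l(i)^2\le r$, some $i\in J$ has $\sum_le_l(i)^2\le r/|J|$. Apply Cauchy–Schwarz. □

**Theorem 1(a) (input-dependent heads).** Collect all head states in $s_t$. Then $s_t=\Psi_{x_t}(s_{t-1})$, where $\Psi_x$ multiplies block $j$ by $\alpha_j(x)$ and adds a vector depending on $x$. On polynomials of degree at most $d$ in $s$, define

$$(\mathcal TQ)(s)=\mathbb E\,Q(\Psi_x(s)).$$

A monomial with degree $\beta_j$ in block $j$ is mapped to $\lambda_\beta=\mathbb E[\alpha(x)^\beta]$ times itself, plus terms of lower total degree. Hence $\prod_{|\beta|=r}(\mathcal T-\lambda_\beta)$ maps polynomials of degree at most $r$ to polynomials of degree at most $r-1$. The monic polynomial

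$$\chi(z)=\prod_{1\le|\beta|\le d}(z-\lambda_\beta)=\sum_{i=0}^m\chi_iz^i$$

therefore has the property that $\chi(\mathcal T)Q$ is constant for every $Q$ of degree at most $d$.

Since $y_t$ is a polynomial in $s_{t-1}$ with coefficients depending on $x_t$, we have $\mathbb E[y_t\mid x_u,\,u<t]=P(s_{t-1})$ for a polynomial $P$ of degree at most $d$. Put $\phi(\tau)=\mathbb E[y_tf(x_{t-\tau})]$ for $\tau\ge1$. Averaging over the intermediate tokens and using stationarity gives

$$\phi(\tau)=\mathbb E\big[(\mathcal T^{\tau-1}P)(s_0)\,f(x_0)\big].$$

As $\mathbb Ef=0$, it follows that

$$\sum_{i=0}^m\chi_i\,\phi(\tau+i)=0\qquad(\tau\ge1). \tag{2}$$

Suppose $m<W$ and the conditional means at distances $1,\dots,W-1$ are constant. Then $\phi(1)=\dots=\phi(m)=0$, so $\phi(W)=0$ by (2). This holds for every bounded centered $f$, which proves the second claim.

For the first claim, the variables $f(x_{t-\tau})$ are orthonormal, so $\|\phi\|^2\le\mathbb Ey_t^2$ by Bessel's inequality. The square-summable solutions of (2) form a space of dimension at most $m$. Take $i$ from Lemma 1 with $J=\{1,\dots,W\}$. The translate $\phi(\cdot+W-i)$ lies in this space and has norm at most $\|\phi\|$. Hence $\phi(W)^2\le(m/W)\,\mathbb Ey_t^2$. □

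**Lemma 2 (Products of heads act as heads).** *Fix constant decays $\alpha_1,\dots,\alpha_n$ and put $\Gamma=\max\{1,\max_j\alpha_j/(1-\alpha_j)\}$. Let*

$$h(\tau)=\sum_{1\le|\beta|\le d}c_\beta(\alpha^\beta)^\tau\quad(\tau\ge1),\qquad h(W)=1.$$

*Suppose the token space splits into $V$ cells of probability at most $2/V$ each, and that $\eta:=\sqrt{2/V}\,\Gamma^d\sum_\beta|c_\beta|\le1$. Then some layer with these decays, $N=1$, $C=2V$ and a readout of degree $d$ has*

$$\rho\ge\Big(\frac{1-\eta}{1+\eta}\Big)^2\frac1{\|h\|_2^2}. \tag{3}$$

*If only indices with $|\beta|=1$ occur, then $\rho=\|h\|_2^{-2}$ is attained with $C=1$ and no partition.*

Atomless distributions admit such a partition for every $V$. So does the uniform distribution on at least $V$ symbols.

*Proof.* Let $\iota(x)$ be the cell of $x$. In every head take $\Delta=\mathbf k=\mathbf q=1$, $D=-1$ and $\mathbf v(x)=(e_{\iota(x)},f(x)e_{\iota(x)})$, where $e_a$ is a standard basis vector. For each cell $a$, head $j$ outputs

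$$u_a^{(j)}=\sum_{\tau\ge1}\alpha_j^\tau\,\mathbf 1[\iota(x_{t-\tau})=a],\qquad w_a^{(j)}=\sum_{\tau\ge1}\alpha_j^\tau f(x_{t-\tau})\,\mathbf 1[\iota(x_{t-\tau})=a].$$

Given $\beta$ with $|\beta|=r$, list its heads with multiplicity as $j_1,\dots,j_r$, and set

$$Y_\beta=\sum_aw_a^{(j_1)}\prod_{i=2}^ru_a^{(j_i)}=\sum_{\tau_1,\dots,\tau_r\ge1}\Big(\prod_i\alpha_{j_i}^{\tau_i}\Big)f(x_{t-\tau_1})\,\mathbf 1\big[\iota(x_{t-\tau_1})=\dots=\iota(x_{t-\tau_r})\big].$$

The tuples with all $\tau_i$ equal contribute $\sum_\tau(\alpha^\beta)^\tau f(x_{t-\tau})$. Any other tuple has some $\tau_i\ne\tau_1$, so by independence its random factor has $L^2$ norm at most $\sqrt{2/V}$. The weights of all tuples sum to at most $\Gamma^d$.

Thus $y_t=\sum_\beta c_\beta Y_\beta$ is within $\eta$ of $\sum_\tau h(\tau)f(x_{t-\tau})$ in $L^2$. Its correlation with the target is at least $1-\eta$, and its norm is at most $\|h\|_2+\eta\le(1+\eta)\|h\|_2$. This gives (3). For the last claim take $\mathbf v=f$ and mix the heads linearly. □

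**Theorem 1(b) (the count is attained).** For $\theta\in(0,1)$ take $\alpha_j=\theta^{(d+1)^{j-1}}$. By uniqueness of expansions in base $d+1$, the $m$ products $\alpha^\beta$ are distinct, and all are at most $\theta$. Choose $W$ of them, $\lambda_1,\dots,\lambda_W$. Partial fractions give real $c_i$ with

$$\frac{z^W}{\prod_i(1-\lambda_iz)}=\sum_{\tau\ge1}h(\tau)z^\tau,\qquad h(\tau)=\sum_ic_i\lambda_i^\tau .$$

This kernel vanishes before $W$ and equals $1$ at $W$. Its later values are nonnegative and sum to at most $(1-\theta)^{-W}-1$. So $\|h\|_2\to1$ as $\theta\to0$. Fix $\theta$ small, then apply Lemma 2 with $V$ large, or with $C=1$ if $d=1$. □

### A.2 The width bound

We need two extrapolation lemmas. Let $A$ be a diagonal matrix with at most $n$ distinct diagonal entries, all in $(0,1)$. For complex $z$, define $A^z$ entrywise on the diagonal using real logarithms.

**Lemma 3 (Extrapolating in distance).** *Let $\tau_0\in\mathbb R$, $\sigma>0$ and $\operatorname{Re}z\ge\tau_0+(n-1)\sigma$. Then*

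$$A^z=\sum_{l=0}^{n-1}c_lA^{\tau_0+l\sigma}\qquad\text{with}\qquad\sum_l|c_l|\le e^{2|z-\tau_0|/\sigma}.$$

*Proof.* Put $w=(z-\tau_0)/\sigma$. Interpolate $u\mapsto u^w$ at the distinct diagonal entries of $A^\sigma$, in Newton's form. By the Hermite–Genocchi formula, the divided difference of order $i\le n-1$ has modulus at most

$$\Big|\binom wi\Big|\sup_{0<u\le1}u^{\operatorname{Re}w-i}\le\frac{|w|^i}{i!}.$$

Here we used $\operatorname{Re}w\ge n-1$, which also gives $|w-l|\le|w|$ for $0\le l\le n-1$. This divided difference multiplies a product of $i$ factors $u-\mu$ with $\mu\in(0,1)$, whose coefficients have absolute sum at most $2^i$. The coefficients $c_l$ of the interpolant therefore have absolute sum at most $e^{2|w|}$. Substitute $A^\sigma$ for $u$ and multiply by $A^{\tau_0}$. □

Given sets $E_i$ in a finite-dimensional complex vector space, let $\|v\|_i$ be the infimum of $\sum_l|c_l|$ over finite representations $v=\sum_lc_le_l$ with $e_l\in E_i$ and $c_l\in\mathbb C$. It is infinite if there is no such representation.

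**Lemma 4 (Extrapolating from a sumset).** *Let $E_1,\dots,E_d$ contain $0$. Let $\Lambda\ge1$ satisfy $\|e\|_i\le\Lambda$ for all $e\in E_{i+1}$ and $i<d$. If a polynomial $Q$ of degree at most $d$ has $|Q|\le1$ on $E_1+\dots+E_d$, then*

$$|Q(v)|\le\gamma_d\,(1+\|v\|_d)^d,\qquad\gamma_d=(2d\Lambda)^{d^2}.$$

*Proof.* For $d=1$, $Q$ is affine and $|Q(v)|\le1+2\|v\|_1$.

Let $d\ge2$, $\|v\|_d<\infty$ and $e\in E_d$. Put $\nabla_eQ=Q(\cdot+e)-Q$. This polynomial has degree at most $d-1$ and is bounded by $2$ on $E_1+\dots+E_{d-1}$. By induction,

$$|\nabla_eQ(u)|\le2\gamma_{d-1}(1+\|u\|_{d-1})^{d-1}\qquad\text{for all }u.$$

The directional derivative of $Q$ is

$$\partial_eQ=\sum_{r=1}^d\frac{(-1)^{r-1}}r\nabla_e^rQ .$$

So $\partial_eQ(v)$ is a combination of the values $\nabla_eQ(v+ie)$, $0\le i<d$, whose coefficients have absolute sum at most $2^d$. Also

$$1+\|v+ie\|_{d-1}\le1+\Lambda(\|v\|_d+d-1)\le d\Lambda(1+\|v\|_d).$$

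Therefore

$$|\partial_eQ(v)|\le\gamma'(1+\|v\|_d)^{d-1},\qquad\gamma'=4(2d\Lambda)^{d-1}\gamma_{d-1}\le\gamma_d .$$

The derivative is linear in its direction, so $|\partial_vQ(sv)|\le\gamma_d\|v\|_d(1+\|v\|_d)^{d-1}$ for $0\le s\le1$. Integrate in $s$ and use $|Q(0)|\le1$. □

**Theorem 2(a) (few heads need wide heads).** Put $K=d^2(n+\log(2BCW))$. All implied constants below are absolute. We may assume $W\ge4K$, since otherwise $\rho\le1\le4K/W$. In particular $W\ge4dn$.

In this proof $x_\tau$ denotes the token at distance $\tau$. Condition on $x_0$ and on all $x_\tau$ with $\tau>2W$. The queries and the readout coefficients are then fixed, and the output is

$$y=P(S),\qquad S=\sum_{\tau=1}^{2W}A^\tau b(x_\tau)\in\mathbb R^{nC}.$$

Here $P$ is a polynomial of degree at most $d$, and $A$ multiplies block $j$ by $\alpha_j$. Block $j$ of $b(x)$ is $\Delta_j(x)\big(\mathbf q_j(x_0)^\top\mathbf k_j(x)\big)\mathbf v_j(x)$. The state size $N$ has dropped out.

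It suffices to prove, under this conditioning, that

$$\mathbb Ey^2=1\quad\Longrightarrow\quad|\mathbb E[yf(x_W)]|=O\big(\sqrt{K/W}\big). \tag{4}$$

Homogeneity and Jensen's inequality then remove the conditioning.

*Step 1: the output is bounded on typical tokens.* Let $\mathcal U$ be the space of polynomials of degree at most $d$ in the entries of $b(x)$. Its dimension is at most $M=(nC+1)^d$. Choose $u_0=1,u_1,u_2,\dots\in\mathcal U$ forming an orthonormal basis of its image in $L^2$. Since $\mathcal U$ is finite-dimensional, there is one set of full measure on which every element of $\mathcal U$ equals its expansion in this basis.

Put $\kappa=\sum_{i\ge1}u_i^2$ and $\delta=(BW)^{-2}$. Let $G$ be the part of that set on which $\kappa\le M/\delta$. Markov's inequality gives $\Pr(x\notin G)\le\delta$.

Each monomial of $P(S)$ is a sum of terms involving at most $d$ tokens. So on $G^{2W}$ the output is a combination of the orthonormal products $\prod_{\tau\in J}u_{i_\tau}(x_\tau)$, with $|J|\le d$ and all $i_\tau\ge1$. The squared coefficients sum to $1$. By Cauchy–Schwarz, everywhere on $G^{2W}$,

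$$|y|\le\Big(\sum_{|J|\le d}\ \prod_{\tau\in J}\kappa(x_\tau)\Big)^{1/2}\le H:=(1+2WM/\delta)^{d/2},\qquad\log H=O(K). \tag{5}$$

Fix $x_*\in G$. Subtracting $b(x_*)$ from $b$ and translating $P$, we may assume $b(x_*)=0$.

*Step 2: the bound extends to tokens at complex distances.* Let $\sigma=\lfloor W/(2dn)\rfloor$, so that $\sigma\ge W/(4dn)$. Define $d$ disjoint blocks of distances,

$$J_i=\{((i-1)n+l)\sigma:1\le l\le n\}\subset[1,W/2],\qquad i=1,\dots,d.$$

Fix any configuration $(x_\tau)\in G^{2W}$, with sum $S$, and put

$$E_i=\{A^\tau(b(x)-b(x_\tau)):\tau\in J_i,\ x\in G\}.$$

Each $E_i$ contains $0$. Adding an element of $E_1+\dots+E_d$ to $S$ replaces at most one token in each block by another token of $G$. By (5), $|P(S+\cdot)|\le H$ on this sumset.

Because $b(x_*)=0$, we have $\|A^\tau b(x)\|_i\le2$ for $\tau\in J_i$ and $x\in G$. Apply Lemma 3 with $\tau_0=\min J_i$. Every $\tau\in J_{i+1}$ satisfies $n\sigma\le\tau-\tau_0\le2n\sigma$, so

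$$\|e\|_i\le\Lambda:=4e^{4n}\qquad(e\in E_{i+1}).$$

Next apply Lemma 3 with $\tau_0=\min J_d$ and $|z-W|\le W/2$. Then $\operatorname{Re}z\ge\max J_d$ and $|z-\tau_0|/\sigma\le6dn$, so $\|A^zb(x)\|_d\le2e^{12dn}$ for $x\in G$.

Lemma 4 now shows that for $r\le d+1$, all $\xi_0,\dots,\xi_{r-1}\in G$ and $|z-W|\le W/2$,

$$\Big|P\Big(S+A^z\sum_{i<r}b(\xi_i)\Big)\Big|\le H(2d\Lambda)^{d^2}\big(1+2(d+1)e^{12dn}\big)^d=e^{O(K)}. \tag{6}$$

The bound does not depend on the configuration.

*Step 3: the correlation is analytic in the distance.* Write $\mathbb E_G$ for expectation when $x_1,\dots,x_{2W}$ and extra tokens $\xi_0,\xi_1,\dots$ are drawn independently from the token distribution conditioned on $G$. Put

$$g=f-\mathbb E_Gf,\qquad\phi(\tau)=\mathbb E_G[y\,g(x_\tau)]\quad(1\le\tau\le2W).$$

Fix $\tau$, let $S^-=S-A^\tau b(x_\tau)$, and define for $r\ge0$

$$\psi(r)=\mathbb E_G\Big[g(\xi_0)\,P\Big(S^-+A^\tau\sum_{i=0}^rb(\xi_i)\Big)\Big].$$

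Then $\psi(0)=\phi(\tau)$. The operator $Q\mapsto\mathbb E_GQ(\cdot+A^\tau b(\xi))-Q$ lowers the degree of a polynomial, so the difference of $\psi$ of order $d+1$ vanishes. For $r\ge1$ we may rename $\xi_r$ as $x_\tau$, which restores $S$. Hence $\phi(\tau)=\Phi(\tau)$, where

$$\Phi(z)=\sum_{r=1}^{d+1}(-1)^{r-1}\binom{d+1}r\,\mathbb E_G\Big[g(\xi_0)\,P\Big(S+A^z\sum_{i<r}b(\xi_i)\Big)\Big].$$

The function $\Phi$ is a finite exponential sum, so it is entire, and it is real on the real axis. By (6) and $|g|\le2B$, it is bounded on the disc $|z-W|\le W/2$ by a number $\mathcal M\ge1$ with $\log\mathcal M=O(K)$.

*Step 4: the correlation cannot concentrate.* Let $\Omega$ be the event that $x_1,\dots,x_{2W}\in G$. Then $\Pr(\Omega^c)\le2W\delta\le1/2$. Consequently $\mathbb E_Gy^2\le2$ and $\mathbb E_Gg^2\le2$. The variables $g(x_\tau)$ are orthogonal under $\mathbb E_G$, so $\sum_\tau\phi(\tau)^2\le4$.

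Let $L=\lceil\log_2(2\mathcal MW)\rceil=O(K)$, and let $p$ be the Taylor polynomial of $\Phi$ at $W$ of degree less than $L$. Cauchy's estimates give

$$|\Phi(z)-p(z)|\le2\mathcal M2^{-L}\le1/W\qquad(|z-W|\le W/4).$$

With $R=\lfloor W/4\rfloor$ it follows that $\sum_{|\tau-W|\le R}p(\tau)^2\le9$.

Take $i$ from Lemma 1, applied to polynomials of degree less than $L$ on $I=J=\{0,\dots,R\}$. Using the lemma on the translate $p(W-i+\cdot)$ gives $p(W)^2\le9L/(R+1)\le36L/W$. Therefore

$$|\phi(W)|\le6\sqrt{L/W}+1/W .$$

*Step 5: rare tokens contribute little.* We have

$$\mathbb E[yf(x_W)]=\Pr(\Omega)\big(\phi(W)+\mathbb E_Gf\cdot\mathbb E_Gy\big)+\mathbb E[yf(x_W)\mathbf 1_{\Omega^c}].$$

Since $\mathbb Ef=0$, we have $|\mathbb E_Gf|\le2B\delta\le2/W^2$. Also $|\mathbb E_Gy|\le\sqrt2$. By Cauchy–Schwarz the last term has modulus at most $B\sqrt{2W\delta}=\sqrt{2/W}$. Together with Step 4 this proves (4). □

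### A.3 Matching constructions

**Lemma 5 (A peaked kernel).** *Let $\theta=2^{-1/W}$ and let $L\ge1$ be odd. There is a kernel $h(\tau)=\sum_{i=1}^Lc_i\theta^{i\tau}$, $\tau\ge1$, with*

$$h(W)=1,\qquad\|h\|_2^2\le1+16W/L,\qquad\sum_i|c_i|\le9^L .$$

*Proof.* Let $T_L$ be the Chebyshev polynomial. As $L$ is odd, $|T_L'(0)|=L$ and $|T_L(v)|\le\min\{1,L|v|\}$ on $[-1,1]$. Set

$$p(u)=\frac{2u\,T_L(2u-1)}{T_L'(0)\,(2u-1)},\qquad h(\tau)=p(\theta^\tau).$$

This is a polynomial of degree $L$ with $p(0)=0$ and $p(1/2)=1$.

For $j>-W$ we have $|1-2^{j/W}|\ge|j|/(2W)$. Hence $|h(W+j)|\le2\min\{1,W/(L|j|)\}$ for $j\ne0$, and

$$\sum_{\tau\ne W}h(\tau)^2\le8\int_0^\infty\min\Big\{1,\frac{W^2}{L^2s^2}\Big\}\,ds=\frac{16W}L .$$

By the three-term recurrence, the coefficients of $T_L$ have absolute sum at most $3^L$. Substituting $v=2u-1$ into $T_L(v)/v$ multiplies this bound by at most $3^{L-1}$. So $\sum_i|c_i|\le2\cdot3^{2L-1}\le9^L$. □

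**Theorem 2(b) (the bounds are attained).** Keep $\theta=2^{-1/W}$. The largest odd integer not exceeding a number $s\ge1$ is at least $s/3$.

First let $L$ be the largest odd integer at most $n$, and use the decays $\theta,\theta^2,\dots,\theta^L$. Lemmas 2 and 5 give $\rho\ge L/(L+16W)$ with $C=1$. This proves the first claim. It also proves the second when $n<d$, because then $(n/d)^d\le n$. Unused heads and coordinates are set to zero.

Now let $n\ge d$ and $\nu=\lfloor n/d\rfloor+1\ge2$. Use the $d(\nu-1)\le n$ decays

$$\theta^{\,j\nu^l},\qquad1\le j<\nu,\quad0\le l<d .$$

Expanding $i$ in base $\nu$ shows that each $\theta^i$ with $1\le i<\nu^d$ is a product of at most $d$ of them. In Lemma 2 we have $\Gamma\le2W$. Thus, for every odd $L<\nu^d$ and every $V$ for which $\eta\le1$ below, some layer with head dimension $2V$ has

$$\rho\ge\Big(\frac{1-\eta}{1+\eta}\Big)^2\frac L{L+16W},\qquad\eta=9^L(2W)^d\sqrt{2/V}. \tag{7}$$

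Take $V=\lfloor C/2\rfloor\ge C/3$. Let $L$ be the largest odd integer at most $\min\{\nu^d-1,(\log C)/9\}$, which exists because $C\ge16^4$. Then $81^L\le\sqrt C$ and $54(2W)^{2d}\le(16W)^{2d}\le\sqrt C$, so $\eta\le1/3$.

Since $\nu^d-1\ge(n/d)^d/2$, we have $L\ge\min\{(n/d)^d,\log C\}/27$. The better of the two layers satisfies the second claim. □

**Corollary 1 (heads against width).** For (a), the upper bound follows from Theorems 1(a) and 2(a), because $m\le(2n)^d$ and either hypothesis gives $\log W=O(n+\log C)$. If $C\ge(16W)^{4d}$, the lower bound is Theorem 2(b), since

$$n+\min\{n^d,\log C\}\ge\min\{n^d,n+\log C\}.$$

Otherwise $n\ge\log W$ and $\log C=O(dn)$, so the layer with $C=1$ already has the stated order.

For (b), the first row follows from $\rho\le(2n)^d/W$. The last row is Theorem 1(b) with a linear readout. For the middle row take $a_3=(1-\varepsilon)/(2c_1d^2)$. Theorem 2(a) then forces

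$$\log C\ge a_3W-\log(2BW).$$

Conversely, let $L$ be the least odd integer with $L\ge32W/\varepsilon$. If $a_2$ is large enough, then $n\ge a_2W^{1/d}$ gives $n\ge d$ and $\nu^d>L$. Take

$$V=\big\lceil128\,\varepsilon^{-2}\,81^L(2W)^{2d}\big\rceil=e^{O(W)}.$$

Then $\eta\le\varepsilon/8$, and (7) gives $\rho\ge(1-\varepsilon/2)^2\ge1-\varepsilon$. □
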